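# On Generic Convergence Rates of Without-replacement SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a smooth strongly convex sum of $n$ components, without-replacement SGD with the step sizes of Ahn and Sra has squared error $O(1/(nK^2))$ after every epoch $K$. We ask how often, during one run on a typical problem, this bound is attained. Perturb any problem in $\mathbb R^d$ by a Gaussian linear term whose size is a fraction $\varepsilon$ of the sampling error. We show that the error becomes $O(1/(nK)^2+b_K/(nK^2))$ with $\sum_K b_K/K\le\log(2d/\varepsilon)$, without any assumption on the Hessian. The worst-case rate therefore survives for only logarithmically many doublings of $K$. This is sharp: every summable profile occurs, and no step-size schedule avoids it. We also obtain the rate of quadratic costs for losses such as the Huber and squared hinge losses, and extend the upper bounds to unperturbed i.i.d. data for up to about $\sqrt n$ epochs.

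## 1 Introduction

Consider minimizing a strongly convex cost

$$F(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d,$$

with smooth convex components. Without-replacement SGD passes through the components in a fresh random order in each of $K$ epochs. Its advantage over the with-replacement rate $O(1/(nK))$ depends on the regularity of $F$:

1. For general smooth costs, Nagaraj, Jain, and Netrapalli [NJN19] prove the rate $\tilde O(1/(nK^2))$. Rajput, Gupta, and Papailiopoulos [RGP20] and Cha, Lee, and Yun [CLY23] give matching lower bounds for constant step sizes.
2. For quadratic costs, the rate is $\tilde\Theta(1/(nK)^2+1/(nK^3))$ [SS20, RGP20], which refines the asymptotic analysis of [GOP21]. Li [Li26] recently extended the upper bound to costs with a $\frac12$-Hölder Hessian.

Ahn and Sra [AS20] (see also [AYS20]) obtain both rates without logarithms, using a single schedule that works for all $K$ at once.

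Two gaps remain:

- The hard instances for $1/(nK^2)$ have a jump of the second derivative exactly at the minimizer. They say nothing about nearby problems.
- The faster rates need a continuous Hessian, which excludes even the Huber and squared hinge losses.

Since the schedule of [AS20] does not depend on the horizon, one can follow a single run on a single problem and ask:

> *If the minimizer is not placed adversarially, at how many epochs can the error be of order $1/(nK^2)$?*

| Setting | Squared error | Remarks |
|---|---|---|
| Worst case [AS20] | $O\big(\frac1{nK^2}\big)$ | all $K$ |
| $\frac12$-Hölder Hessian [Li26] | $O\big(\frac1{(nK)^2}+\frac1{nK^3}\big)$ | all $K$ |
| Perturbed, any cost (Theorem 1) | $O\big(\frac1{(nK)^2}+\frac{b_K}{nK^2}\big)$ | $\sum_K b_K/K\le\log\frac{2d}\varepsilon$ |
| Perturbed, ridge cost (Theorem 2) | $O\big(\frac1{(nK)^2}+\frac{\sqrt d/\varepsilon}{nK^3}\big)$ | Hessian may jump |
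| Perturbed, lower bound (Theorem 4) | $\Omega\big(\frac{\min\{1,\sqrt d/(\varepsilon K)\}+p_{\lfloor\log_2K\rfloor}}{nK^2}\big)$ | any $\sum_jp_j\le1$, all schedules |

*Table 1: Known results and ours. The perturbation is described in Definition 2.*

### 1.1 Summary of our main results

We answer the question in the sense of smoothed analysis [ST04]. An adversary chooses the problem, and a small random linear term is then added. Apart from a floor of order $1/n$, the normalized error $nK^2\,\mathbb E\|y_K-x^*\|^2$ of the $K$-th epoch output $y_K$ becomes **summable over the doublings of $K$**. The largest possible sum is $\Theta(\log(2d/\varepsilon))$.

In particular, for most $K$ on a logarithmic scale, $1/(nK^2)$ improves to $1/(nK)^2+1/(nK^2\log K)$. The power of the logarithm cannot be raised.

The proof bounds the error by second differences of $\nabla F$ at the minimizer (Section 2). Classical square-function estimates control such differences at a uniformly random point, but a direct transfer to the perturbed minimizer loses a factor exponential in $d$ (Section 3). Our main tool, Lemma 1, is a square-function estimate at the perturbed minimizer that loses only $\log d$.

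### 1.2 Other related work

The survey [Emm27] collects the known rates and lower bounds. Its lower bounds for smooth strongly convex sums all concern constant step sizes and worst-case instances. Dependence on the condition number, which we do not optimize, is studied in [SS21, CLY23].

Linear perturbations are a standard notion of genericity in optimization [DIL16]. Square functions of second differences go back to Marcinkiewicz; see [Ste70]. Multiscale affine approximation is due to Dorronsoro [Dor85], and Hytönen and Naor [HN19] use the heat semigroup to track its dependence on dimension. Lemma 1 borrows this semigroup viewpoint.

### 1.3 Problem setup and notation

We rescale so that the strong convexity constant and the gradient bound both equal $1$. The smoothness constant $L$ is then the condition number.

**Definition 1.** A *problem* consists of $n\ge2$ convex $L$-smooth functions $f_i$ on $\mathbb R^d$ and a starting point $x_0$. The average $F$ is $1$-strongly convex, and its minimizer $x^*$ satisfies $\|\nabla f_i(x^*)\|\le1$ for all $i$ and $\|x_0-x^*\|\le1$.

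Epoch $k$ draws an independent uniform permutation $\sigma_k$ and performs

$$x_{k,i}=x_{k,i-1}-\eta_{k,i}\nabla f_{\sigma_k(i)}(x_{k,i-1}),\qquad i=1,\dots,n.$$

Here $x_{1,0}=x_0$ and $y_k:=x_{k,n}=x_{k+1,0}$. All upper bounds use the schedule of [AS20]: for a constant $\alpha>2$ and $k_0=\alpha L$,

$$\eta_{1,i}=\frac{2\alpha}{k_0+i},\qquad \eta_{k,i}=\eta_k:=\frac{2\alpha}{k_0+nk}\quad(k\ge2).\tag{1.1}$$

**Definition 2.** Let $0<\varepsilon\le1$, $s=\varepsilon/\sqrt{nd}$, and $\theta\sim N(0,s^2I_d)$. The *perturbed problem* has components $f_i-\langle\theta,\cdot\rangle$ and minimizer $x_\theta=(\nabla F)^{-1}(\theta)$. Running the algorithm on it, we put

$$R_K=\mathbb E\|y_K-x_\theta\|^2,\qquad \Lambda=\log(2d/\varepsilon).$$

The expectation is over $\theta$ and the permutations.

Note that $\mathbb E\|\theta\|^2=\varepsilon^2/n$, while $1/n$ is the squared sampling error of an average of $n$ unit-size gradients.

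**Definition 3.** A cost is a *ridge cost with variation $V$* if it is a quadratic plus a probability mixture of functions $\ell(\langle a,x\rangle)$, where $\|a\|=1$, $\ell'$ is Lipschitz, and $\ell''$ has total variation at most $V$.

Regularized linear models with the Huber or squared hinge loss are examples.

We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Constants $C$ depend only on $L$ and $\alpha$, and are polynomial in $L$. Constants $c>0$ are absolute.

## 2 Preliminaries: a bound in terms of second differences

Let $g_i=\nabla f_i(x^*)$ and $S_i=\sum_{j\le i}g_{\sigma(j)}$ for a uniform permutation $\sigma$. For any vectors $g_i$ with zero sum and norms at most $G$,

$$\mathbb E\|S_i\|^2\le iG^2,\qquad \mathbb E\|S_i\|^4\le3i^2G^4.\tag{2.1}$$

Indeed, these bounds hold for sampling with replacement. Sampling without replacement does not increase the expectation of a convex function of the sum [Hoe63, Theorem 4], and the proof there applies to vectors.

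Let $S=S_I$, with $I$ uniform on $\{0,\dots,n-1\}$. Since $S_0=S_n=0$, reversing $\sigma$ shows that $S$ and $-S$ have the same law.

Define the second difference

$$D_F(x,v)=\nabla F(x+v)+\nabla F(x-v)-2\nabla F(x).$$

It is unaffected by linear perturbations of $F$, and

$$\|D_F(x,v)\|\le2L\|v\|,\qquad \|D_F(x,v)-D_F(x',v')\|\le4L\|x-x'\|+2L\|v-v'\|.\tag{2.2}$$

**Proposition 1.** *In Definition 1, replace the bounds on $\|\nabla f_i(x^*)\|$ and $\|x_0-x^*\|$ by $G$. Put $\beta_k=\mathbb E\|D_F(x^*,\eta_kS)\|^2/(n\eta_k^2)$. Then for every $K\ge1$,*

$$\mathbb E\|y_K-x^*\|^2\le C\Big(\frac{G^2}{(nK)^2}+\frac{G^2}{nK^3}+\frac1{nK^4}\sum_{k=2}^Kk\beta_k\Big).\tag{2.3}$$

The proof, in Appendix A, combines known devices: the swap coupling of [NJN19], the shifted iterates of [MKR20], and an expansion of one epoch close to those of [RGP20, Li26].

We always have $\beta_k\le4L^2G^2$, and $\beta_k=0$ for quadratic $F$. These two cases give the two rates of [AS20].

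## 3 A first attempt using classical differentiation

By Rademacher's theorem, $\nabla F$ is differentiable outside a null set, and the Lipschitz map $\nabla F$ sends this set to a null set. Hence $\beta_k\to0$ for almost every $\theta$. This says nothing about how many $\beta_k$ are large.

The classical quantitative statement follows from Plancherel's theorem. For $g$ in the Sobolev space $H^1$ and a unit vector $v$,

$$\int_0^\infty\!\!\int\|g(x+tv)+g(x-tv)-2g(x)\|^2\,dx\,\frac{dt}{t^3}=c\int\|\partial_vg\|^2dx.$$

This identity averages over Lebesgue measure. The density of $x_\theta$, however, contains the factor $\det\nabla^2F(x)$, which ranges over $[1,L^d]$ and oscillates on exactly the scales we wish to count. Bounding it pointwise loses $L^d$.

We will instead work with the inverse map $\theta\mapsto x_\theta$, whose argument is Gaussian. The difficulty is that a fixed direction in $x$ corresponds to a direction in $\theta$ that changes with location and scale. The convexity of matrix inversion controls these changes.

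## 4 A square-function lemma and generic convergence rates

**Lemma 1.** *Let $F$ be $1$-strongly convex and $L$-smooth on $\mathbb R^d$, and let $\theta\sim N(0,s^2I)$ for any $s>0$. For a unit vector $v$, put $\omega(t)=t^{-2}\,\mathbb E\|D_F(x_\theta,tv)\|^2$. Then*

$$\sum_{m\ge0}\ \sup_{2^{-m-1}s<t\le2^{-m}s}\omega(t)\le C\log(2d).$$

*Proof.* See Section 6.1. ∎

**Corollary 1.** *Let $F$ be as in Lemma 1 and $\theta$ as in Definition 2. Let $S$ be any random vector independent of $\theta$ with $\mathbb E\|S\|^4\le3n^2$. Then*

$$\bar\beta_k:=\frac{\mathbb E\|D_F(x_\theta,\eta_kS)\|^2}{n\eta_k^2}\qquad\text{satisfies}\qquad \bar\beta_k\le C,\quad \sum_{k\ge2}\frac{\bar\beta_k}k\le C\Lambda.$$

*Proof.* The first bound follows from (2.2). For the second, condition on $S\ne0$, and put $v=S/\|S\|$ and $t_k=\eta_k\|S\|$.

Since $1/C\le nk\eta_k\le C$, the indices for which $t_k$ lies in a given dyadic interval satisfy $\sum1/k\le C$. By Lemma 1, the indices with $t_k\le s$ contribute at most $C\log(2d)$ to $\sum_k\omega(t_k)/k$. The remaining indices satisfy $k\le C(\sqrt d/\varepsilon)\|S\|/\sqrt n$, and $\omega\le4L^2$. Therefore

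$$\sum_k\omega(t_k)/k\le C\big(\Lambda+\|S\|/\sqrt n\big).$$

Multiply by $\|S\|^2/n$ and take expectations. ∎

### 4.1 Generic rate for strongly convex costs

**Theorem 1 (Strongly convex costs).** *For every problem and every $\varepsilon\in(0,1]$, there is a sequence $b_K\in[0,1]$ tending to zero such that*

$$R_K\le C\Big(\frac1{(nK)^2}+\frac{b_K}{nK^2}\Big)\quad\text{for all }K\ge1,\qquad\text{and}\qquad\sum_{K\ge1}\frac{b_K}K\le\log\frac{2d}\varepsilon.$$

*Proof.* We have $\|x_\theta-x^*\|\le\|\theta\|$. The perturbed gradients at the minimizer, $g_i^\theta=\nabla f_i(x_\theta)-\theta$, therefore satisfy $\|g_i^\theta-g_i\|\le(L+1)\|\theta\|$. Given $\theta$, Proposition 1 applies with $G=1+(L+1)\|\theta\|$, and $\mathbb EG^2\le C$.

Let $S^\theta$ be the analogue of $S$ for the $g_i^\theta$. The differences $g_i^\theta-g_i$ sum to zero, so (2.1) gives

$$\mathbb E\|S^\theta-S\|^2\le Cn\,\mathbb E\|\theta\|^2\le C.$$

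By (2.2), the perturbed problem has $\mathbb E\beta_k\le2\bar\beta_k+C/n$. Hence (2.3) gives the claimed bound on $R_K$ with

$$b_K=\frac1K+\frac1{K^2}\sum_{k=2}^Kk\bar\beta_k.$$

Corollary 1 gives $b_K\le C$ and, after exchanging the order of summation,

$$\sum_Kb_K/K\le C+C\sum_k\bar\beta_k/k\le C\Lambda.$$

Kronecker's lemma gives $b_K\to0$. Dividing $b_K$ by a constant completes the proof. ∎

For example, draw $K$ from $\{1,\dots,N\}$ with probability proportional to $1/K$, where $N\ge2$. By Markov's inequality, with probability at least $0.99$,

$$R_K\le C\Big(\frac1{(nK)^2}+\frac{\log(2d/\varepsilon)}{nK^2\log N}\Big).\tag{4.1}$$

### 4.2 Generic rate for ridge costs

For ridge costs the gain is polynomial and holds at every large $K$.

**Theorem 2 (Ridge costs).** *If $F$ is a ridge cost with variation $V$, then for all $K\ge1$,*

$$R_K\le C\Big(\frac1{(nK)^2}+\frac{1+V^2\sqrt d/\varepsilon}{nK^3}\Big).$$

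*Proof.* The map $\theta\mapsto x_\theta$ is the gradient of the conjugate $F^*$, which is $1/L$-strongly convex. Thus for a unit vector $a$, the function $t\mapsto\langle a,x_{\theta+ta}\rangle$ increases at rate at least $1/L$. Conditioning on the part of $\theta$ orthogonal to $a$ gives

$$\mathbb P\big(|\langle a,x_\theta\rangle-z|\le r\big)\le Lr/s\qquad(z\in\mathbb R,\ r>0).$$

If $\nu$ is the variation measure of $\ell''$, then

$$|\ell'(u+r)+\ell'(u-r)-2\ell'(u)|^2\le r^2\nu([u-r,u+r])^2\le Vr^2\nu([u-r,u+r]).$$

By Fubini's theorem, the expectation of the right side at $u=\langle a,x_\theta\rangle$ is at most $LV^2r^3/s$. Jensen's inequality over the mixture then gives $\mathbb E\|D_F(x_\theta,v)\|^2\le LV^2\|v\|^3/s$ for every $v$. In the setting of Corollary 1, this yields

$$\bar\beta_k\le CV^2\sqrt d/(\varepsilon k).\tag{4.2}$$

Substitute this into the formula for $b_K$ above. ∎

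### 4.3 Rates for i.i.d. data

When the components are a random sample, the sampling itself supplies the perturbation. The data need not have a density.

**Theorem 3 (i.i.d. components).** *Let $f_1,\dots,f_n$ be i.i.d. random functions, each $1$-strongly convex and $L$-smooth, and let $\bar x$ minimize $\bar F=\mathbb Ef_1$. Assume that $\|x_0-\bar x\|\le1$, that $\|\nabla f_1(\bar x)\|\le1$ almost surely, and that $\operatorname{Cov}\nabla f_1(\bar x)\succeq\varepsilon^2I/d$. Run the algorithm without perturbation, and let $x^*$ be the empirical minimizer. With $N=\sqrt n/(1+\log n)$,*

$$\sum_{K\le N}\frac1K\cdot nK^2\,\mathbb E\|y_K-x^*\|^2\le C\log\frac{2d}\varepsilon.$$

*If $\bar F$ is a ridge cost with variation $V$, then for all $K\ge1$,*

$$\mathbb E\|y_K-x^*\|^2\le C\Big(\frac{d\log^2n}{n^2}+\frac{1+V^2\sqrt d/\varepsilon}{nK^3}\Big).$$

The worst-case rate would only bound the first sum by $O(\log n)$. The proof is in Appendix B.

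## 5 Tightness for arbitrary step sizes

**Theorem 4 (Lower bound).** *Let $L\ge4$, $n\ge2$, $d\ge1$ and $\varepsilon\in(0,1]$. Let $p_0,p_1,\dots\ge0$ satisfy $\sum_jp_j\le1$. There is a single problem such that, for every $K\ge1$ and all deterministic step sizes $\eta_{k,i}\in[0,2/L]$,*

$$R_K\ge\frac c{nK^2}\Big(\min\Big\{1,\frac{\sqrt d}{\varepsilon K}\Big\}+p_{\lfloor\log_2K\rfloor}\Big).$$

*The step sizes may depend on $K$ and on the problem, but not on $\theta$. If all $p_j=0$, the cost is a ridge cost with variation $2$.*

This has three consequences.

1. The first term contributes $\Omega(\Lambda)$ to $\sum_K nKR_K$ already over $K\le\sqrt d/\varepsilon$. So the order $\Lambda$ in Theorem 1 is optimal once $n\ge C$. The same term shows that the factor $\sqrt d/\varepsilon$ in Theorem 2 is optimal.
2. Taking $p_j\propto(j+1)^{-1-\gamma}$ with small $\gamma>0$ shows that the power of $\log N$ in (4.1) cannot be raised.
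3. Summability is the exact criterion. Suppose that for every $n$ some problem has $R_K\ge p_{\lfloor\log_2K\rfloor}/(nK^2)$ for all $K$ under (1.1). Theorem 1 gives $\sum_{j<J}p_j\le C(\Lambda+J/n)$. Letting $n\to\infty$ shows that $(p_j)$ is summable.

To define the instance, let $\lfloor n/2\rfloor$ of the numbers $\zeta_i$ equal $1$ and as many equal $-1$, with one zero if $n$ is odd. For a closed set $Z\subset[0,\infty)$ containing $0$, put $\psi=\frac12\operatorname{dist}(\cdot,Z)$ and

$$f_i(x)=\|x\|^2+\int_0^{x^{(1)}}\psi(2u)\,du-\zeta_ix^{(1)},\qquad x_0=(-\tfrac12,0,\dots,0).$$

These functions are $1$-strongly convex and $3$-smooth, and $x^*=0$. The choice $Z=\{0\}$ gives a single jump of curvature, as in [RGP20].

Number the steps $t=1,\dots,T=nK$. Let $\gamma_t\in[0,1]$ be twice the step size and $\xi_t$ the sampled value of $\zeta$. Write $z$ for the first coordinate of $\theta$, and $u_t$ for twice the first coordinate of the iterate. Then

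$$u_t=(1-\gamma_t)u_{t-1}+\gamma_t\big(z+\xi_t-\psi(u_{t-1})\big),\qquad u_0=-1.\tag{5.1}$$

The target $u^*(z)$ solves $u+\psi(u)=z$, so $u^*(z)=z$ for $z\in Z$. Both $u^*$ and, by induction, $u_T$ are $2$-Lipschitz in $z$. Hence

$$\operatorname{err}(z):=\mathbb E|u_T-u^*(z)|$$

is $4$-Lipschitz. Moreover $R_K\ge\frac14\mathbb E\operatorname{err}(z)^2$ for $z\sim N(0,s^2)$.

**Lemma 2.** *Let $\delta=1/(\sqrt nK)$. For every schedule there is a probability measure $\pi$ on $[\delta/20,\infty)$ such that, for all $z\in Z$,*

$$\operatorname{err}(z)\ge c\int\min\{\delta,\operatorname{dist}(z-a,Z)\}\,\pi(da).$$

*Proof.* See Section 6.2. ∎

We therefore want a set $Z$ that does not resemble any of its translates.

*Proof of Theorem 4.* Since $\operatorname{dist}(-a,Z)=a$, Lemma 2 gives $\operatorname{err}(0)\ge c\delta$. By the Lipschitz property, half this bound persists for $|z|\le c\delta/8$. Thus, for every choice of $Z$,

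$$R_K\ge c\delta^2\min\{1,\delta/s\}.\tag{5.2}$$

As $\delta/s=\sqrt d/(\varepsilon K)$, this is the first term.

*Construction of $Z$.* For every $N$ at least an absolute constant $N_0\ge32$, there is a set $A\subset\{1,\dots,N\}$ with

$$|\{i\in A:i-q\notin A\}|\ge N/8\qquad\text{for all integers }q\ge1.\tag{5.3}$$

To see this, take a uniformly random subset. The count has mean at least $N/4$ and changes by at most $2$ when one membership changes. By the bounded differences inequality, (5.3) fails for a given $q$ with probability at most $e^{-N/128}$. A union bound over $q\le N$ suffices, since all $q\ge N$ give the same count.

For $m\ge0$, let $P_m=p_{5m}+\dots+p_{5m+4}$ and $\lambda_m=32^{-m-2}/\sqrt n$. Place half-open intervals $I_0,I_1,\dots$ of lengths $sP_0,sP_1,\dots$ from left to right in $[0,s]$. Let $N_m=|I_m\cap\lambda_m\mathbb Z|$, so that

$$(N_m+1)\lambda_m\ge sP_m.\tag{5.4}$$

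If $N_m\ge N_0$, choose $Z_m\subset I_m\cap\lambda_m\mathbb Z$ according to (5.3). Otherwise let $Z_m$ be empty. Let $Z$ be the closure of $\{0\}\cup\bigcup_mZ_m$.

*The second term.* Suppose $32^m\le K<32^{m+1}$, and write $\lambda=\lambda_m$ and $N=N_m$. Then $32\lambda<\delta\le1024\lambda$. It suffices to prove $R_K\ge cP_m\delta^2$. If $N<N_0$, then (5.4) gives $P_m\le N_0\min\{1,\delta/s\}$, and (5.2) applies.

Assume $N\ge N_0$. Fix $a\ge\delta/20>\lambda$, and let $q\lambda$ be a nearest multiple of $\lambda$, so that $q\ge1$. The points of $Z$ to the left of $I_m$ lie in $32\lambda\mathbb Z$, as does $0$. By (5.3), at least $N/8-(N/32+1)\ge N/16$ points $z\in Z_m$ therefore have $z-q\lambda\notin Z$. For these points $\operatorname{dist}(z-a,Z)\ge\lambda/2$, because $Z\cap(-\infty,z]\subset\lambda\mathbb Z$.

Put $r_z=\min\{\operatorname{err}(z),\lambda\}$. Lemma 2 implies $r_z\ge c\int\min\{\lambda,\operatorname{dist}(z-a,Z)\}\,\pi(da)$, and so

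$$\sum_{z\in Z_m}r_z\ge cN\lambda.$$

On the interval of radius $r_z/8$ around $z$ we have $\operatorname{err}\ge r_z/2$. These intervals are disjoint and lie in $[-s,2s]$, where the Gaussian density is at least $c/s$. By Jensen's inequality and (5.4),

$$R_K\ge\frac cs\sum_{z\in Z_m}r_z^3\ge\frac{cN\lambda^3}s\ge cP_m\delta^2.\qquad∎$$

## 6 Proofs of Lemmas 1 and 2

### 6.1 Proof of Lemma 1

Replacing $F(x)$ by $F(bx)/b^2$ for a suitable $b>0$, we may assume $s^2=d/(d+1)$.

Let $X=(\nabla F)^{-1}=\nabla F^*$. This map is Lipschitz, and its Jacobian $J$ is almost everywhere symmetric with $I/L\preceq J\preceq I$. Let $W$ and $\Gamma$ be independent standard Gaussian vectors, and let

$$P_\tau f(z)=\mathbb Ef\big(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,\Gamma\big)$$

be the Ornstein–Uhlenbeck semigroup. For $\tau>0$, define

$$M_\tau=P_\tau J,\qquad \Phi(\tau)=\mathbb E\langle v,M_\tau(W)^{-1}v\rangle,\qquad H(\tau)=\mathbb E\|(X-P_\tau X)(W)\|^2.$$

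Then $I/L\preceq M_\tau\preceq I$ and $1\le\Phi\le L$. The Jacobian of $P_\tau X$ is $e^{-\tau}M_\tau$.

**Step 1: a monotone quantity.** Fix $0<\tau'<\tau$. Put $\varrho=e^{-(\tau-\tau')}$ and $W'=\varrho W+\sqrt{1-\varrho^2}\,\Gamma$. Define $w(z)=M_\tau(z)^{-1}v$, so that $\|w(z)\|\le L$.

Write $M'=M_{\tau'}(W')$ and $w=w(W)$. Since $M'^{-1}\succeq I$,

$$\|M'w-v\|^2\le\langle M'w-v,M'^{-1}(M'w-v)\rangle=\langle w,M'w\rangle-2\langle w,v\rangle+\langle v,M'^{-1}v\rangle.$$

The semigroup property gives $\mathbb E[M'\mid W]=M_\tau(W)$. Hence $\langle w,M'w\rangle$ and $\langle w,v\rangle$ both have expectation $\Phi(\tau)$, and

$$\mathbb E\|M_{\tau'}(W')w(W)-v\|^2\le\Phi(\tau')-\Phi(\tau).\tag{6.1}$$

**Step 2: small shifts are harmless.** Realize the perturbation as $\theta=sW'$, and put $\bar w=w(sW)$. We claim that for every measurable $f\ge0$,

$$\mathbb Ef(sW,\theta+u\bar w)\le5\,\mathbb Ef(W,W')\qquad\text{whenever }L^2u^2(d+1)\le1-\varrho^2.\tag{6.2}$$

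We have $\|y\|^2\le\|y-a\|^2/s^2+\|a\|^2/(1-s^2)$. So the density of $N(a,s^2b^2I)$ is at most

$$s^{-d}\exp\Big(\frac{(d+1)\|a\|^2}{2b^2}\Big)$$

times that of $N(0,b^2I)$. Also $s^{-d}\le\sqrt e$.

For the first components of the two pairs in (6.2), this bounds the density ratio by $\sqrt e$. Given that the first component equals $z$, the second components have laws

$$N\big(\varrho z+uw(z),\,s^2(1-\varrho^2)I\big)\quad\text{and}\quad N\big(\varrho z,\,(1-\varrho^2)I\big),$$

whose density ratio is at most $e$. Since $e^{3/2}<5$, the claim follows.

**Step 3: one scale.** Let $t>0$ satisfy the condition on $u$ in (6.2). Put

$$Q_{\pm}=X(\theta\pm t\bar w)-X(\theta)\mp tv.$$

Since $\nabla F\circ X$ is the identity, $\|\nabla F(x_\theta\pm tv)-(\theta\pm t\bar w)\|\le L\|Q_\pm\|$. Adding the two cases cancels $\bar w$:

$$\|D_F(x_\theta,tv)\|\le L(\|Q_+\|+\|Q_-\|).$$

Now decompose

$$Q_+=(X-P_{\tau'}X)(\theta+t\bar w)-(X-P_{\tau'}X)(\theta)+\int_0^t\big(e^{-\tau'}M_{\tau'}(\theta+u\bar w)\bar w-v\big)\,du.$$

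By (6.2), each of the first two terms has second moment at most $5H(\tau')$. Dropping the factor $e^{-\tau'}$ changes the integrand by at most $L\tau'$. By (6.2) and (6.1), the resulting integrand has second moment at most $5(\Phi(\tau')-\Phi(\tau))$. The same bounds hold for $Q_-$, so

$$\omega(t)\le C\big(\Phi(\tau')-\Phi(\tau)+\tau'^2+H(\tau')/t^2\big).\tag{6.3}$$

**Step 4: summing over scales.** Expand $X=\sum_{q\ge0}X_q$ into Hermite components, and write $a_q=\mathbb E\|X_q(W)\|^2$. The standard identities are

$$H(\tau)=\sum_q(1-e^{-q\tau})^2a_q,\qquad \sum_qqa_q=\mathbb E\|J(W)\|_{\mathrm F}^2\le d.$$

Since $\sum_{j\ge0}\min\{4^j,q^24^{-j}\}\le3q$, they imply

$$\sum_{j\ge0}4^jH(4^{-j})\le3d.\tag{6.4}$$

Let $\ell$ be the least integer with $4^\ell\ge2L^2(d+1)$. The terms $m<\ell$ in the lemma contribute at most $4L^2\ell$.

For $m\ge\ell$, take $\tau=4^{\ell-m}\le1$ and $\tau'=4^{-\ell-m}$. Every $t$ in the $m$-th interval lies in $(2^{-m-2},2^{-m}]$, and

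$$1-\varrho^2\ge1-e^{-\tau}\ge\tau/2\ge L^2(d+1)t^2.$$

Thus (6.3) applies, and we sum it over $m\ge\ell$. The differences of $\Phi$ telescope to at most $2\ell L$. The terms $\tau'^2$ sum to at most $1$. By (6.4), the last terms sum to at most $16\cdot4^{-\ell}\cdot3d\le24$. The total is at most $C\ell\le C\log(2d)$. ∎

### 6.2 Proof of Lemma 2

For $v\in\mathbb R^T$, let $v^\circ$ be obtained by subtracting from each entry the mean over its epoch. We first show that $B=\sum_tv_t\xi_t=\sum_tv_t^\circ\xi_t$ satisfies

$$\mathbb P\big(B\le-\|v^\circ\|/2\big)\ge1/50.\tag{6.5}$$

Exchangeability gives $\mathbb EB^2=\frac{\sum_i\zeta_i^2}{n-1}\|v^\circ\|^2\ge\|v^\circ\|^2$. The signs in an epoch can be generated by choosing a uniform maximal matching of the positions and giving each pair opposite signs by a fair coin. Given the matchings, $B$ is a Rademacher sum of variance at most $2\|v^\circ\|^2$. So $B$ is symmetric and $\mathbb EB^4\le12\|v^\circ\|^4$. The Paley–Zygmund inequality gives (6.5).

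**Unrolling the recursion.** Let $\rho_t=\prod_{j=t+1}^T(1-\gamma_j)$ and $w_t=\gamma_t\rho_t=\rho_t-\rho_{t-1}$. For $z\in Z$, (5.1) gives $\rho_t(u_t-z)=B_t-A_t$, where

$$B_t=\sum_{j\le t}w_j\xi_j,\qquad A_t=\rho_0(1+z)+\sum_{j\le t}w_j\psi(u_{j-1}).$$

The sequence $A_t$ is nonnegative and nondecreasing. Since $\mathbb EB_T=0$ and $\rho_T=1$,

$$\operatorname{err}(z)\ge\mathbb EA_T\ge\rho_0,\qquad \mathbb E|B_T|\le\operatorname{err}(z)+\mathbb EA_T\le2\operatorname{err}(z).$$

If $\rho_0\ge1/2$ or $\|w^\circ\|\ge\delta/200$, these bounds and (6.5) give $\operatorname{err}(z)\ge c\delta$, and any $\pi$ works. We may therefore assume

$$\sum_tw_t>\frac12,\qquad\|w^\circ\|<\frac\delta{200},\qquad\text{and hence}\qquad\sum_t|w_t^\circ|\le\frac{\sqrt T\delta}{200}\le\frac1{200}.$$

**Selecting steps.** Let $\bar w=w-w^\circ$. Call step $t$ *central* if $\bar w_t\ge1/(4T)$ and the number $i$ of earlier steps in its epoch lies in $[n/4,3n/4]$.

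The epochs that meet the first condition have total $\bar w$-weight at least $1/4$. At least a third of the positions in each epoch meet the second. So the central steps have $w$-weight at least $1/12-1/200$.

For a central step, the centered coefficient vector of $B_{t-1}$ has norm at least

$$\bar w_t\sqrt{i(n-i)/n}-\|w^\circ\|\ge\Big(\frac{\sqrt3}{16}-\frac1{200}\Big)\delta\ge\frac\delta{10}.$$

By (6.5), $\mathbb P(B_{t-1}\le-\delta/20)\ge1/50$.

Discard the central steps with $\rho_{t-1}<1/100$. If $t$ is the last one discarded, then $t-1$ lies in the same epoch, so $w_t\le w_{t-1}+1/200\le\rho_{t-1}+1/200$. The discarded weight is thus at most $\rho_t=\rho_{t-1}+w_t\le1/40$. The remaining set $\mathcal T$ has $w$-weight at least $1/20$.

**Conclusion.** For $t\in\mathcal T$ we have $u_{t-1}=z+(B_{t-1}-A_{t-1})/\rho_{t-1}$. As $\psi$ is $\frac12$-Lipschitz,

$$\mathbb E\psi(u_{t-1})\ge\mathbb E\psi(z+B_{t-1}/\rho_{t-1})-50\,\mathbb EA_T.$$

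Multiplying by $w_t$ and summing gives

$$51\operatorname{err}(z)\ge51\,\mathbb EA_T\ge\sum_{t\in\mathcal T}w_t\,\mathbb E\psi(z+B_{t-1}/\rho_{t-1}).$$

Draw $t\in\mathcal T$ with probability proportional to $w_t$. Let $\pi$ be the law of $-B_{t-1}/\rho_{t-1}$ conditioned on $B_{t-1}\le-\delta/20$. This law is supported on $[\delta/20,\infty)$ and does not depend on $z$. The last sum is at least $\frac1{1000}\int\psi(z-a)\,\pi(da)$. ∎

## 7 Conclusion

The rate $1/(nK^2)$ can be tight at any prescribed epoch, even after a perturbation. For large $n$, however, a perturbed problem can sustain it for only $O(\log(2d/\varepsilon))$ doublings of $K$. Summability over doublings is exactly what a random linear term buys for general smooth costs. For ridge costs it buys the rate of quadratics.

Several questions remain. Our lower bound does not address the term $1/(nK)^2$ or the i.i.d. model. We also do not know whether the factor $\log(2d)$ is needed in Lemma 1 itself, since the matching term in Theorem 4 comes from scales above $s$.

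## A Details for Proposition 1

Translate so that $x^*=0$. All step sizes are at most $2/L$, so each gradient step is a nonexpansive map. We use two further facts.

*Swapping.* Let $j$ be uniform on $\{1,\dots,n\}$ and independent of $\sigma$. Let $\sigma'$ be $\sigma$ with positions $j$ and $t$ exchanged. Then $\sigma'$ is uniform, and $\sigma'(t)=\sigma(j)$ is uniform given $\sigma$.

*Unrolling.* For nonnegative $a_k$, Bernoulli's inequality gives

$$a_k\le(1-4/k)a_{k-1}+c_k\quad\Longrightarrow\quad k^4a_k\le(k-1)^4a_{k-1}+k^4c_k.\tag{A.1}$$

**The first epoch.** Write $x_t$ for the iterates and $\tau_t=2\alpha/(k_0+t)$. Nonexpansiveness gives $\|x_t\|\le\|x_{t-1}\|+\tau_tG$. Hence $\|x_t\|$ and all $\|\nabla f_i(x_t)\|$ are at most $CG\log(t+2)$.

Fix $t\le n$ and put $\delta=G/\sqrt t$. Let $x=x_{t-1}$, and let $x'$ be the same iterate under $\sigma'$. If $j\ge t$, then $x'=x$. Otherwise the two runs use different components only at step $j$, so $\|x-x'\|\le CG\log(j+2)/j$. Averaging over $j$,

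$$\|x-x'\|_2\le CG/\sqrt n\le C\delta.$$

The functions $\phi_i(x)=\langle\nabla f_i(x)-g_i,x\rangle$ have average at least $\|x\|^2$. They also satisfy $|\phi_i(x)-\phi_i(x')|\le L\|x-x'\|(\|x\|+\|x'\|)$. By swapping,

$$\mathbb E\phi_{\sigma(t)}(x)=\mathbb E\phi_{\sigma(j)}(x')\ge\|x\|_2^2-C\delta\|x\|_2.$$

Let $u_t=x_t+\tau_tS_t$ and $U_t=\|u_t\|_2$. Then $u_t=u_{t-1}-\tau_tq_t$, where

$$q_t=\nabla f_{\sigma(t)}(x)-g_{\sigma(t)}+\frac{\tau_{t-1}}{2\alpha}S_{t-1}.$$

By (2.1), $\|\tau_{t-1}S_{t-1}\|_2\le C\delta$. Therefore $\|q_t\|_2\le C(U_{t-1}+\delta)$, and

$$\mathbb E\langle q_t,u_{t-1}\rangle\ge U_{t-1}^2-C\delta(U_{t-1}+\delta)\ge\tfrac12U_{t-1}^2-C\delta^2.$$

Expanding the square gives

$$U_t^2\le(1-\tau_t+C\tau_t^2)U_{t-1}^2+CG^2/t^2.$$

As $2\alpha>4$, the coefficient is at most $1-4/t$ beyond some index $t_1\le C$. Up to that index, $U_t\le CG$. Since $u_n=y_1$, (A.1) yields $\mathbb E\|y_1\|^2\le CG^2/n$.

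**Later epochs.** Fix $k\ge2$ and condition on $y=y_{k-1}$. Write $\eta=\eta_k$, $h=n\eta\le2\alpha/k$, $x_i=x_{k,i}$, and $r=\|y\|+\eta\sqrt nG$.

Applying the $i$-th gradient step to both $x_{i-1}$ and $-\eta S_{i-1}$ gives

$$\|x_i+\eta S_i\|\le\|x_{i-1}+\eta S_{i-1}\|+L\eta^2\|S_{i-1}\|.$$

Thus $\|x_i\|_2\le Cr$ and $\|y_k\|_2\le\|y\|+CG/(\sqrt nk^2)$. Summing the second bound over epochs shows that, unconditionally,

$$\mathbb E\|y_k\|^2\le CG^2/n\qquad\text{for all }k\ge1.\tag{A.2}$$

Next, we have

$$x_i-(y-\eta S_i)=-\eta\sum_{l\le i}\big(\nabla f_{\sigma(l)}(x_{l-1})-g_{\sigma(l)}\big).$$

Hence $\|x_i-(y-\eta S_i)\|_2\le Chr$. In particular, $\|y_k-y\|_2\le Chr$.

A swap changes $S_{i-1}$ by at most $2G$, so

$$\big\|\mathbb E\nabla f_{\sigma(i)}(y-\eta S_{i-1})-\mathbb E\nabla F(y-\eta S_{i-1})\big\|\le2L\eta G.$$

With $m(y)=\mathbb E\nabla F(y-\eta S)$, these bounds combine to

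$$\|\mathbb Ey_k-y+h\,m(y)\|\le Ch(hr+\eta G).$$

Strong convexity gives $\langle m(y)-m(0),y\rangle\ge\|y\|^2$. The symmetry of $S$ gives $m(0)=\frac12\mathbb ED_F(0,\eta S)$, so $\|m(0)\|^2\le n\eta^2\beta_k$. Expanding the square and using Young's inequality,

$$\begin{aligned}\mathbb E\|y_k\|^2&\le(1-2h)\|y\|^2+2h\|y\|\big(\|m(0)\|+C\eta G\big)+Ch^2r^2\\&\le(1-h+Ch^2)\|y\|^2+C\Big(\frac{\beta_k}{nk^3}+\frac{G^2}{n^2k^3}+\frac{G^2}{nk^4}\Big).\end{aligned}$$

The coefficient of $\|y\|^2$ is at most $1-4/k$ beyond some index $k_1\le C$. Using (A.2) up to $k_1$ and (A.1) afterwards proves (2.3). ∎

## B Details for i.i.d. data

We use the following central limit theorem.

**Proposition 2** ([Zha18, Theorem 1.1]). *A sum of $m$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $1$ can be coupled with a centered Gaussian vector of the same covariance so that their distance in $\|\cdot\|_2$ is at most $5\sqrt d(1+\log m)$.*

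Translate so that $\bar x=0$. Put

$$h_j=\nabla f_j(0),\qquad \hat\theta=-\frac1n\sum_jh_j,\qquad x_\theta=(\nabla\bar F)^{-1}(\theta).$$

Then $\|x^*\|\le\|\hat\theta\|\le1$ and $\|\hat\theta\|_2\le1/\sqrt n$. Proposition 1 thus applies to every sample with $G\le C$. It remains to bound $\mathbb E\beta_k$.

Fix $0\le i<n$ and let $\hat S_i=\sum_{j\le i}(h_{\sigma(j)}+\hat\theta)$. The vectors $\nabla f_j(x^*)-h_j-\hat\theta$ sum to zero and have norm at most $(L+1)\|\hat\theta\|$. By (2.1), $\|S_i-\hat S_i\|_2\le C$. By exchangeability, we may now take $\sigma$ to be the identity.

**Passing to the population cost.** Let

$$r_j(x)=\nabla f_j(x)-h_j-\nabla\bar F(x),\qquad r=\frac1n\sum_jr_j=\nabla F+\hat\theta-\nabla\bar F.$$

Each $r_j$ is $2L$-Lipschitz, vanishes at $0$, and has mean zero at every fixed point.

Let $Y$ be any of $x_{\hat\theta}$ and $x_{\hat\theta}\pm\eta_k\hat S_i$. Then $\|Y\|_2\le C/\sqrt n$, and replacing one sample moves $Y$ by at most $C/n$. We claim that

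$$\|r(Y)\|_2\le C/n.\tag{B.1}$$

We use the resampling argument of [BKZ20]. Let $Y^j$ be computed with $f_j$ replaced by an independent copy, and $Y^{jl}$ with both $f_j$ and $f_l$ replaced. Changing each $r_j(Y)$ to $r_j(Y^j)$ moves the average by at most $C/n$. For $j\ne l$,

$$\mathbb E\langle r_j(Y^j),r_l(Y^l)\rangle=\mathbb E\big\langle r_j(Y^j)-r_j(Y^{jl}),\,r_l(Y^l)-r_l(Y^{jl})\big\rangle\le C/n^2,$$

since each of the three added terms vanishes on integrating over $f_j$ or $f_l$. Each diagonal term is at most $C/n$. This proves (B.1).

Since $\nabla F(x_{\hat\theta})=r(x_{\hat\theta})$, strong convexity gives $\|x^*-x_{\hat\theta}\|_2\le C/n$. Also, $D_F-D_{\bar F}$ is the second difference of $r$. By (2.2) and (B.1),

$$\|D_F(x^*,\eta_kS_i)\|_2\le\|D_{\bar F}(x_{\hat\theta},\eta_k\hat S_i)\|_2+C/n.$$

**Passing to Gaussians.** With $P=\sum_{j\le i}h_j$ and $Q=\sum_{j>i}h_j$,

$$\hat\theta=-\frac{P+Q}n,\qquad \hat S_i=\frac{(n-i)P-iQ}n.$$

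Apply Proposition 2 independently to $P$ and $Q$. Let $\theta'$ and $S'$ be the resulting Gaussian versions of $\hat\theta$ and $\hat S_i$. By (2.2),

$$\|D_F(x^*,\eta_kS_i)\|_2\le\|D_{\bar F}(x_{\theta'},\eta_kS')\|_2+C\sqrt d\,(1+\log n)/n.$$

The vectors $\theta'$ and $S'$ are jointly Gaussian and uncorrelated, hence independent, and $\mathbb E\|S'\|^4\le3n^2$. Since $\operatorname{Cov}\theta'\succeq s^2I$, we can write $\theta'=\theta''+\theta$ with independent summands and $\theta\sim N(0,s^2I)$. Given $\theta''$, Corollary 1 applies to $\bar F-\langle\theta'',\cdot\rangle$.

Average over $\theta''$ and $i$, and recall that $\beta_k\le C$. We obtain

$$\mathbb E\beta_k\le2\bar\beta_k+C\min\{1,dk^2/N^2\},\qquad\text{where}\quad\sum_{k\ge2}\bar\beta_k/k\le C\Lambda.$$

As $\sum_{k\le N}k^{-1}\min\{1,dk^2/N^2\}\le C\log(2d)$, multiplying (2.3) by $nK$ and summing over $K\le N$ proves the first claim of Theorem 3. If $\bar F$ is a ridge cost, then $\bar\beta_k$ also satisfies (4.2). Substituting this into (2.3) proves the second claim. ∎
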